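# The Complexity of Learning Support Correlation Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge regression on all cyclic shifts of an image is solved by a few Fourier transforms. Support correlation filters (SCFs) were introduced to obtain this efficiency for support vector machines, but their $O(N\log N)$ bound for $N$ pixels covers a single iteration. In this paper, we show that the total cost is governed by the class labels. With one positive sample and a centrally symmetric set of negatives, $O(\varepsilon^{-1}\log N)$ Fourier transforms give relative error $\varepsilon$, for every image, kernel and trade-off parameter. The disc-shaped labels used in tracking also admit nearly linear time approximation for most thresholds. With two positive samples, however, approximating the optimum within any fixed power of $N$ is equivalent to general sparse linear programming under almost linear time reductions. The same equivalence holds for a disc of positives with subsampled negatives, and for one positive sample at high accuracy.

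## I. Introduction

A visual tracker retrains its classifier in every frame, so the cost of learning limits the models it can use. Correlation filters [1], [2] take all $N$ cyclic shifts of an image patch as training samples. The data matrix is then circulant, and the discrete Fourier transform (DFT) solves ridge regression in $O(N\log N)$ operations, whatever the image and the labels.

Zuo, Wu, Lin, Zhang and Yang [3] ask whether the circulant property can do the same for support vector machines (SVMs). Their SCF algorithm uses two transforms per iteration and converges to the global optimum. Their analysis does not bound the number of iterations. It therefore leaves open whether a max-margin filter can be learned at nearly the cost of a regression filter.

In this paper, we address this question with two algorithms and an equivalence theorem.

First, with one positive sample and symmetric negatives, $J$ iterations of two transforms each reach the optimum within the factor $N^{2/J}$ (Theorem 1). No property of the image enters this bound. It also covers the structured SVM tracker of [4].

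Second, suppose that the positives form a disc and all shifts outside a larger disc are negative, as in [3]. For most radii, the problem can then be approximated in nearly linear time (Theorem 2).

Third, and this is our main result, learning SCFs has the same time exponent as sparse linear programming (Theorem 3). Two positive samples suffice, even if an error of any fixed power of $N$ is allowed. The image depends only on the size of the linear program, the program is stored in the positions of the negatives, and its solution is read from the response map. Thus SCFs with general labels can be learned in almost linear time if and only if all polynomially bounded linear programs can be solved in almost linear time.

## II. Related Work and Problem Context

### A. Correlation filters with a margin

The max-margin correlation filter [5] joins an SVM with a correlation energy term and uses a general solver. The SCF method [3] alternates between ridge regression and thresholding, and the LMCF tracker [4] adapts this scheme to a structured SVM.

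The rate in Appendix A of [3] is expressed by the spectral radius of a matrix $\mathbf T$. Since the bias is unregularized, $\mathbf T\mathbf y=\mathbf y$ for every $\pm1$ label vector $\mathbf y$. That radius therefore equals one and gives no iteration bound. Standard first-order bounds grow polynomially with the trade-off parameter and the peak of the power spectrum.

### B. Optimization with nonnegative data

Least squares problems with nonnegative data and variables can be approximated at rates independent of the condition number [6], [7]. Our first algorithm uses the multiplicative update of [8], [9] and the majorization inequality of [9]. The averaging and telescoping argument follows [10], [11].

The Gram matrix of an SVM generally has entries of both signs. Our contribution here is that reflection symmetry makes the one-positive SCF problem nonnegative for every image.

### C. Structured problems that are as hard as linear programming

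Fine-grained hardness is known for structured linear systems [12], the local marginal polytope [13], and two-commodity flow [14], [15]. We follow the setting of [15]. For kernel SVMs on arbitrary point sets, conditional quadratic lower bounds are given in [16].

The closest construction to ours is by De Loera and Onn [17], who represent every rational polytope by line sums of a three-way table, at polynomial cost in size. We take from their work the idea that line sums are universal. Our reduction must also have almost linear size, use the shifts of one image, and survive polynomial approximation factors.

## III. Support Correlation Filtering in Nearly Linear Time

We first state the model and then present the two algorithms. Costs in this section count real arithmetic operations. The proofs are in Appendix A.

### A. Problem formulation

Let $G=\mathbb Z_n^2$ and $N=n^2$. Write $|t|$ for the Euclidean length of the shortest representative of $t\in G$. An image $x\in\mathbb R^G$ generates the samples $x_t(s)=x(s-t)$.

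More generally, the $x_t$ may be any feature vectors with $\langle x_s,x_t\rangle=k(s-t)$, where $k$ is given. This includes the multi-channel and kernelized models of [3]. The Gram matrix $K$ is circulant, with eigenvalues $\hat k(\omega)\ge0$.

Let $P,S\subset G$ be disjoint and nonempty. Put $y_t=1$ on $P$ and $y_t=-1$ on $S$, and discard the other samples. For $C>0$, the SCF model minimizes

$$F(w,b)=\|w\|^2+C\sum_{t\in P\cup S}\xi_t^2,\qquad \xi_t=\big(1-y_t(\langle w,x_t\rangle+b)\big)_+ . \tag{1}$$

Let $F^*$ be the minimum. A pair with $F(w,b)\le\Lambda F^*$ is a *$\Lambda$-approximation*.

With $\kappa=N(1+Ck(0))$, there is a minimizer satisfying

$$CN/\kappa\le F^*\le CN,\qquad \|w^*\|^2\le CN,\qquad |b^*|\le1+\sqrt\kappa . \tag{2}$$

For the lower bound, take $s\in P$ and $t\in S$, and note that

$$2\le\langle w,x_s-x_t\rangle+\xi_s+\xi_t\le\sqrt{F\,(4k(0)+2/C)}.$$

The next two bounds follow from $F(0,0)\le CN$. They give $|\langle w^*,x_t\rangle|\le\sqrt\kappa$, so clipping $b$ to the stated range does not increase $F$.

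### B. Multiplicative optimization for one positive sample

Let $P=\{0\}$ and $S=-S$. Any rule that labels a shift by its distance from the target, or by its overlap with it, has this symmetry. For $\alpha\in\{0,1\}$ and margins $g_t=g_{-t}>0$, consider

$$\min_{w,\xi}\ \|w\|^2+C\|\xi\|^2\quad\text{s.t.}\quad \langle w,x_0-x_t\rangle+\xi_t+\alpha\xi_0\ge g_t\quad(t\in S). \tag{3}$$

For $\alpha=1$ and $g_t=2$, this is (1). Indeed, the slacks in (1) are feasible for (3). Conversely, a feasible point of (3), with $b=1-\xi_0-\langle w,x_0\rangle$, has no larger cost in (1). For $\alpha=0$, problem (3) is the LMCF model [4], after rescaling $C$.

Let $\delta_t$ be the standard basis vectors, and put

$$\tilde w=(w,\sqrt C\,\xi),\qquad \psi_t=\big(x_0-x_t,\ C^{-1/2}(\delta_t+\alpha\delta_0)\big).$$

Then (3) minimizes $\|\tilde w\|^2$ subject to $\langle\tilde w,\psi_t\rangle\ge g_t$. The Gram matrix of the $\psi_t$ is

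$$\Gamma_{st}=k(0)-k(s)-k(t)+k(s-t)+(\alpha+[s=t])/C .$$

A product $\Gamma\mu$ takes one DFT, one inverse DFT and $O(N)$ further operations. Define $Q_{st}=\frac12(\Gamma_{s,t}+\Gamma_{s,-t})$.

> **Algorithm 1** (training with one positive sample)
>
> 1. Set $\mu^0_t=Q_{tt}^{-1/2}$ for $t\in S$.
> 2. For $i=0,\dots,J-1$, set $\mu_t^{i+1}=\mu^i_t\,g_t/(\Gamma\mu^i)_t$.
> 3. Set $\bar\mu=\frac1J\sum_{i=1}^J\mu^i$, and return $\tilde w=N^{1/J}\sum_t\bar\mu_t\psi_t$.

**Theorem 1.** *Algorithm 1 returns a feasible point of (3) whose cost is at most $N^{2/J}$ times the minimum. In particular, for $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation takes $O(\varepsilon^{-1}N\log^2N)$ operations, uniformly in $k$, $C$, $S$ and $g$.*

### C. Band-limited optimization for disc labels

Thresholding the confidence map of [3] gives

$$P=\{t:|t|\le\rho\},\qquad S=\{t:|t|\ge R\},$$

with radii proportional to the window size. Write $F_{\rho,R}$ for the resulting objective. The second algorithm keeps only the low frequencies of the filter and solves the remaining low-dimensional problem.

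**Theorem 2.** *Let $\varepsilon,\delta,\theta\in(0,1]$.*

1. *For $0<h<(R-\rho)/2$, a pair with $F_{\rho,R}(w,b)\le(1+\varepsilon)F^*_{\rho+h,R-h}$ can be found in $N\cdot\mathrm{poly}(n/h,\log(\kappa/\varepsilon))$ operations.*
2. *Suppose $R-\rho\ge4\theta n$. For all $\tau\in[0,\theta n]$ outside a set of measure at most $\delta\theta n$, a $(1+\varepsilon)^2$-approximation for the radii $(\rho+\tau,R-\tau)$ can be found in $N\cdot\mathrm{poly}(\log\kappa,1/\theta,1/\varepsilon,1/\delta)$ operations.*

## IV. Complexity Evaluation

### A. Setup

**Linear programs.** Fix an integer $c\ge1$. An instance of LP($c$) consists of an integer matrix $A$ and an integer vector $f$. The matrix has $m$ nonzero entries and no zero row or column. All entries of $A$ and $f$ have magnitude at most $m^c$. It is promised that $Az\le f$ has a solution with $\|z\|_\infty\le m^c$. The task is to find $z$ with

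$$Az\le f+m^{-c}\mathbf 1 .$$

This is high-accuracy linear programming in the polynomially bounded regime of [15]. A linear objective is handled by bisection.

**Filters.** An SCF instance with parameter $c$ has a single-channel integer image with $\|x\|_\infty\le N^c$. The number $C$ is a ratio of positive integers at most $N^c$.

**Exponents.** The size of an instance is $m$ or $N$, respectively. Time is measured on a random access machine with logarithmic word length. Outputs are rational vectors with a common denominator and logarithmically many bits per entry. The *exponent* of a problem is the infimum of the $a\ge1$ such that, for every $c$, it can be solved in time $O(\mathrm{size}^a)$.

### B. Comparisons with linear programming

**Theorem 3.** *Fix $\gamma>0$ and $0<\theta<1/5$. Each of the following SCF problems has the same exponent as LP.*

| | Positives | Negatives | Approximation factor |
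|---|---|---|---|
| (a) | arbitrary | arbitrary | $1+N^{-c}$ |
| (b) | $\{0\}$ | any $S=-S$ | $1+N^{-c}$ |
| (c) | $\{0,(n/2,0)\}$, $n$ even | any $S=-S$ | $N^\gamma$ |
| (d) | the disc of radius $\theta n$ | any $S=-S$ | $N^\gamma$ |

*More precisely, for every fixed even $d\ge4$, LP($c$) reduces to a single instance of any one of (b), (c) and (d), with*

$$N=O\big((m\log m)^{d/(d-1)}\big),\qquad \|x\|_\infty\le d .$$

*The reduction is deterministic and takes time $N\,\mathrm{polylog}\,N$. Conversely, (a) reduces to $O(\log N)$ linear programs of size $O(N\log N)$.*

The proof is in Appendix B. It uses the Chinese remainder theorem to view the pixels as a $d$-dimensional array. The image is chosen so that each sample is a signed sum of the $d$ axis-parallel lines through one point. The samples at the corners of a box then cancel. Boxes that join distant points act as wires, and the linear program is assembled from these wires.

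**Comparisons with ridge regression.** If any of (a)–(d) had exponent one, dense $\nu\times\nu$ linear programs could be solved in time $O(\nu^{2+\delta})$ for every $\delta>0$. The solvers of [18], [19] reach this only if the matrix multiplication exponent is two.

**Comparisons with the algorithms of Section III.** Suppose that the exponent of LP exceeds one. By (c), the guarantee of Theorem 1 does not extend to two positive samples. By (b), its factor $1/\varepsilon$ cannot be replaced by a power of $\log(1/\varepsilon)$ in the model above. By (d), Theorem 2 does not extend to arbitrary subsets of the negatives. Discarding training samples can thus make learning harder.

## V. Conclusions

The circulant property gives nearly linear time approximation for one positive sample with symmetric negatives, and for most densely sampled disc labels. For general labels, learning an SCF is exactly as hard as sparse linear programming at the level of exponents. For symmetric labels, the change occurs between one and two positive samples.

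The hard instances use designed negative sets and polynomially large $C$. Our results do not determine the cost of high accuracy when every shift outside a disc is negative.

## Appendix A. Convergence Analysis

### A. Nonnegativity

**Proposition 1.** *The matrix $Q$ is positive semidefinite, has nonnegative entries, and has a positive diagonal. If $\mu$ is even, that is, $\mu_t=\mu_{-t}$, then $\Gamma\mu=Q\mu$, and this vector is even.*

*Proof.* Write $\omega t$ for $2\pi(\omega_1t_1+\omega_2t_2)/n$. Since $k$ is real and even, $k(t)=\frac1N\sum_\omega\hat k(\omega)\cos\omega t$. The product formula for cosines gives

$$Q_{st}=\frac1N\sum_\omega\hat k(\omega)(1-\cos\omega s)(1-\cos\omega t)+\frac{2\alpha+[s=t]+[s=-t]}{2C}.$$

Both terms are positive semidefinite and entrywise nonnegative, and the second has a positive diagonal. The last claim follows from the definition of $Q$ and from $Q_{-s,t}=Q_{s,t}$. ∎

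### B. Proof of Theorem 1

By Proposition 1 and induction, every $\mu^i$ is positive and even. We may therefore replace $\Gamma$ by $Q$. For the analysis, define $\mu^{J+1}$ by one more update.

**Feasibility.** Nonnegativity gives $(Q\mu^J)_t\ge Q_{tt}\mu^J_t$, so $\mu_t^{J+1}\le g_t/Q_{tt}$. Semidefiniteness gives $Q_{st}\le\sqrt{Q_{ss}Q_{tt}}$, so $(Q\mu^0)_t\le N\sqrt{Q_{tt}}$ and $\mu^1_t\ge g_t/(NQ_{tt})$. By the arithmetic–geometric mean inequality,

$$\frac{(Q\bar\mu)_t}{g_t}\ge\Big(\prod_{i=1}^J\frac{(Q\mu^i)_t}{g_t}\Big)^{1/J}=\Big(\frac{\mu_t^1}{\mu_t^{J+1}}\Big)^{1/J}\ge N^{-1/J}.$$

Hence $\langle\tilde w,\psi_t\rangle\ge g_t$.

**Cost.** For $\mu>0$ and any $\nu$,

$$\nu^\top Q\nu=\sum_{s,t}Q_{st}\mu_s\mu_t\frac{\nu_s}{\mu_s}\frac{\nu_t}{\mu_t}\le\sum_t\nu_t^2\frac{(Q\mu)_t}{\mu_t}.$$

Take $\mu=\mu^{i-1}$ and $\nu=\mu^i$, where $i\ge1$. Let $\tilde w^i=\sum_t\mu^i_t\psi_t$, and let $\tilde w^*$ be optimal. Then

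$$\|\tilde w^i\|^2\le\sum_tg_t\mu^i_t\le\langle\tilde w^*,\tilde w^i\rangle .$$

Thus $\|\tilde w^i\|\le\|\tilde w^*\|$, and averaging gives $\|\tilde w\|\le N^{1/J}\|\tilde w^*\|$. For the last claim, take $J=\lceil2\ln N/\ln(1+\varepsilon)\rceil$. ∎

### C. Proof of Theorem 2

It suffices to consider $w=\sum_ta_tx_t$. Put $z=K^{1/2}a$. Then $\|w\|=\|z\|$ and the vector of responses is $K^{1/2}z$, so we regard $F$ as a function of $(z,b)$. Conversely, any $z$ yields $a=(K^{1/2})^+z$, with the same responses and no larger norm. These maps are diagonal in the Fourier basis.

Let $(z^*,b^*)$ be optimal for the radii $(\rho+h,R-h)$ and satisfy (2). Denote its value by $F'$.

**Smoothing.** Let $L=\lceil\log_2(10\sqrt\kappa/\varepsilon)\rceil$ and $l=\lfloor h/(2L)\rfloor$. Let $\varphi$ be the $L$-fold convolution of the uniform distribution on $\{-l,\dots,l\}^2$. It is supported on $|t|\le h$.

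Every shift within distance $h$ of a sample labeled under $(\rho,R)$ has the same label under $(\rho+h,R-h)$. Convolution commutes with $K^{1/2}$. Jensen's inequality, applied to the norm and to each loss, therefore gives

$$F_{\rho,R}(\varphi*z^*,b^*)\le F'.$$

**Truncation.** Represent frequencies by integers in $[-n/2,n/2]^2$. The Dirichlet kernel bound and $2l+1\ge h/(2L)$ give

$$|\hat\varphi(\omega)|\le\Big(\frac{n}{2(2l+1)\|\omega\|_\infty}\Big)^L\le2^{-L}\qquad\text{if }\|\omega\|_\infty\ge2Ln/h .$$

Deleting these frequencies changes $\varphi*z^*$ by at most $2^{-L}\sqrt{F'}$ and does not increase its norm. The square root of the objective is the norm of $(z,\sqrt C\xi)$, and $C\|K\|\le\kappa$. This square root therefore increases by at most $\sqrt\kappa\,2^{-L}\sqrt{F'}$. The truncated filter has value at most $(1+\varepsilon/10)^2F'\le(1+\varepsilon/2)F'$.

**Optimization.** The remaining frequencies and the bias span $D=O((Ln/h)^2)$ dimensions. We minimize over the body $\|z\|^2\le CN$, $|b|\le1+\sqrt\kappa$, which contains the truncated filter. On this body $F\le17CN\kappa$. After rescaling, the body lies between balls of radii $1$ and $\sqrt2$.

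On such a body, the ellipsoid method minimizes a nonnegative convex function within $\eta$ times its maximum in $O(D^2\log(2/\eta))$ steps [20, Theorem 2.4]. Each step takes one value, one gradient and $O(D^2)$ other operations, for a cost of $O(N\log N+D^2)$ here. With $\eta=\varepsilon/(34\kappa^2)$, the error is at most $\varepsilon F'/2$ by (2). This proves part 1.

**Most thresholds.** Take $h=\delta\theta n\ln(1+\varepsilon)/\ln\kappa$, which is less than $\theta n$. The function $\Phi(\tau)=\ln F^*_{\rho+\tau,R-\tau}$ is nondecreasing, and by (2) its total increase is at most $\ln\kappa$. Hence

$$\int_0^{\theta n}\big(\Phi(\tau+h)-\Phi(\tau)\big)\,d\tau\le h\ln\kappa .$$

The integrand exceeds $\ln(1+\varepsilon)$ on a set of measure at most $\delta\theta n$. For every other $\tau$, part 1 gives part 2. ∎

## Appendix B. Reduction Analysis

Sections A–E reduce LP to (b), (c) and (d). Section F reduces (a) to LP. A solver for (a) also solves the other three problems for all large $N$, so this proves Theorem 3. Constants may depend on $c,d,\gamma,\theta$.

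### A. A normal form

The first step is a variant of standard reductions [14], [15].

**Lemma 1.** *From an instance of LP($c$), one can construct in nearly linear time a $\{0,\pm1\}$ matrix $B$ with the following properties.*

1. *It has $O(m\log m)$ rows and columns, each with at most three nonzero entries.*
2. *Some $u$ with $\|u\|_\infty\le U=m^{O(1)}$ satisfies $Bu\ge\mathbf 1$.*
3. *Any $u$ with $Bu>0$ yields a valid output for the instance in nearly linear time.*

*Proof.* Let $A'$ be the integer matrix of the linear forms $(m^cf+\mathbf 1)\tau-m^cAz$ and $\tau$ in the unknown $z'=(z,\tau)$. The promised solution satisfies $A'(z,1)\ge\mathbf 1$. If $A'z'>0$, then $z/\tau$ is a valid output.

Compute these forms by a circuit with input gates $\pm z_i'$, copy gates, and gates that add two distinct gates. Each coefficient is obtained from the input gate of the same sign by doubling and adding. Copies ensure that every gate is used at most twice, counting use as an output. There are $O(m\log m)$ gates. When unfolded into a formula, output $i$ has $\|A'_i\|_1$ leaves, and hence fewer than $Y=m^{O(1)}$ nodes.

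Introduce an unknown $g$ for each gate, and impose

$$(\text{sum of the operands of }g)-g>0 .$$

The operand of an input gate is $\pm z_i'$. Also impose $g>0$ at each output. This is the system $Bu>0$, and property 1 holds.

In any solution, each $g$ is smaller than the true value of its gate, by induction. Thus $A'z'>0$, which proves property 3.

For property 2, put $z'=Y(z,1)$, and set each $g$ to the sum of its operands minus one. Each $g$ falls short of its true value by the size of its formula. Every output is therefore at least one, and all values are $m^{O(1)}$. ∎

### B. Boxes and lines

Take two letters $v_0,v_1$ for each row $v$ of $B$, and one letter $e$ for each column $e$. A *word* has $d$ letters. A *line in direction $j$* is the set of all words with prescribed letters outside position $j$. A line is *special* if it contains a constant word $e^d$, and *ordinary* otherwise.

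For each row $v$, give a word $a$ of the cube $\{v_0,v_1\}^d$ the sign $\sigma(a)=(-1)^{\#v_1}$, where $\#v_1$ counts the occurrences of $v_1$ in $a$. For the columns $e$ with $B_{ve}\neq0$, choose distinct cube words $a^{ve}$ of sign $B_{ve}$, called *terminals*.

The *wire* $(v,e)$ consists of the words obtained by replacing $i$ letters of $a^{ve}$ by $e$, where $1\le i\le d-1$. Such a word has sign $(-1)^{i-1}B_{ve}$.

Let $M_v$ consist of the non-terminal cube words and the wires of $v$. These sets are disjoint. Put

$$M=\bigcup_vM_v,\qquad W=M\cup\{e^d:e\text{ a column}\},\qquad\sigma(e^d)=1 .$$

With $\Delta=2^{d+2}$, we have $|M_v|\le\Delta$, and every letter occurs in at most $\Delta$ words of $W$.

**Lemma 2.**

1. *An ordinary line that meets $M$ contains exactly two words of $M$. They have opposite signs and belong to the same $M_v$.*
2. *These pairs form a connected graph on each $M_v$.*
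3. *A line through $e^d$ meets $M_v$ in exactly one word, of sign $B_{ve}$, if $B_{ve}\ne0$. Otherwise it misses $M_v$.*

*Proof.* Consider an ordinary line through a word of $M_v$.

Suppose first that all its prescribed letters lie in $\{v_0,v_1\}$. Then it contains two cube words of opposite signs. It meets the wire $(v,e)$ exactly when one of them is $a^{ve}$. In that case it meets the wire in one word, of the same sign as $a^{ve}$. Each removed terminal is thus replaced by one word of the same sign.

Otherwise, the prescribed letters include a letter of $v$ and a letter $e$. The line then meets $M$ only in the wire $(v,e)$. The free letter can be $e$ or the corresponding letter of $a^{ve}$, and these two words have opposite signs. This proves part 1.

The $d$-cube is $d$-connected and $d\ge4$. Hence the cube of $v$ stays connected after its terminals are removed. Each wire is a cube with two vertices removed, so it is connected too. Every terminal has a non-terminal neighbor in the cube, and the line through these two words joins that neighbor to the wire. This proves part 2.

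A line through $e^d$ meets each wire $(v,e)$ in one word, with $i=d-1$, and meets nothing else in $M$. That word has sign $B_{ve}$ because $d$ is even. ∎

### C. Placement in a small array

The next lemma shrinks the alphabet without creating new collinear pairs.

**Lemma 3.** *Let $m'\ge|W|$. In time $m'^{\,d/(d-1)}\mathrm{polylog}\,m'$, one can find maps $\pi_1,\dots,\pi_d$ from letters to $\{1,\dots,q\}$, where $q=\Theta(m'^{\,1/(d-1)})$, such that for all $a,a'\in W$ and all $j$,*

$$\pi_i(a_i)=\pi_i(a_i')\ \text{ for all }i\ne j\quad\Longrightarrow\quad a_i=a'_i\ \text{ for all }i\ne j .$$

*Proof.* Let $r=\lceil m'^{\,1/(d-1)}\rceil$ and $q=d\Delta^2r+d^2\Delta^2+1$. We choose the maps in order. For each $j$, maintain the partition of $W$ into *$j$-classes* according to the values $\pi_i(a_i)$, $i\ne j$, defined so far.

To choose $\pi_i$, cut every $j$-class with $j\ne i$ into as few groups of at most $\Delta r$ words as possible. Two distinct letters *conflict* if either of the following holds:

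- they are the $i$th letters of two words in one group;
- they occur in two words of $W$, possibly equal, that share a letter.

A letter has at most $d\Delta^2r$ conflicts of the first kind and $d^2\Delta^2$ of the second. Greedy coloring therefore gives a map $\pi_i$ that separates all conflicting letters, within the stated time.

Within a group, words of the same color have the same $i$th letter, so there are at most $\Delta$ of them. A class of size at most $\Delta r^l$, with $l\ge1$, thus splits into classes of size at most $\Delta r^{l-1}$. Initially $l=d-1$. Before the last of its $d-1$ refinements, each $j$-class is therefore a single group.

It follows that two words in the same final $j$-class share a letter. By the second kind of conflict, their equal colors force equal letters at every position $i\ne j$. ∎

Apply the lemma with $m'=\Theta(m\log m)$.

### D. The image and its labels

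By Bertrand's postulate, choose distinct primes $p_1,\dots,p_{d/2}$ with

$$\max(10dq,\ d/\theta)\le p_i=O(q).$$

Put $p_{d/2+i}=p_i$ and $n=2p_1\cdots p_{d/2}$. Then $N=\Theta(q^d)$, as required. Define

$$h_i=\Big(\frac n{2p_i},0\Big),\qquad h_{d/2+i}=\Big(0,\frac n{2p_i}\Big),\qquad Z=\{0,n/2\}^2,\qquad H_j=Z+\langle h_j\rangle .$$

By the Chinese remainder theorem, every $t\in G$ has unique *array coordinates* $t^{(j)}\in\mathbb Z_{p_j}$ with $t\equiv\sum_jt^{(j)}h_j\pmod Z$. A coset of $H_j$ is obtained by fixing all array coordinates except the $j$th.

Let $\chi(t)=(-1)^{t_1+t_2}$ and $t^\star=(n/2,0)$. Note that $\chi(t^\star)=\chi(h_j)=-1$. The image is

$$x=\chi\sum_{j=1}^d\mathbf 1_{H_j},\qquad\text{so that}\qquad x_t=\chi(t)\,\chi\sum_{j=1}^d\mathbf 1_{t+H_j}. \tag{4}$$

Place each word $a\in W$ at the pixel

$$t(a)=\lceil2p_1/5\rceil(h_1+h_{d/2+1})+\sum_{j}\pi_j(a_j)h_j+\epsilon_at^\star,$$

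where $\epsilon_a\in\{0,1\}$ is chosen so that $\chi(t(a))=\sigma(a)$. Set

$$T=t(M),\qquad S=T\cup(-T),$$

and let $P$ be as in (b), (c) or (d). We record three properties.

**Incidence.** By Lemma 3, $t(a)+H_j=t(a')+H_j$ exactly when $a$ and $a'$ lie on one line in direction $j$. In particular, the placement is injective. For a line $\ell$ in direction $j$ through $a\in W$, put $\phi_\ell=\chi\mathbf 1_{t(a)+H_j}$. Then for all $a\in W$,

$$x_{t(a)}=\sigma(a)\sum_{\ell\ni a}\phi_\ell,\qquad \phi_\ell(t(a))=\sigma(a)[a\in\ell]. \tag{5}$$

**Separation.** Reduce both pixel coordinates modulo $n/2$. Those of $t(a)$ lie in $[n/5,n/4)$, since the rounding adds less than $n/40$ and the sum over $j$ adds at most $n/40$. Those of points of $-T$ lie in $(n/4,3n/10]$. Those of points of $P$ lie outside $[n/5,3n/10]$. Thus $P$, $T$ and $-T$ are disjoint. One pixel coordinate is constant modulo $n/2$ on each coset of $H_j$, so every $\phi_\ell$ vanishes on $P\cup(-T)$.

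**Orthogonality.** All $d$ array coordinates of $t(a)$ are nonzero. Hence $\pm t(a)\notin H_i+H_j$ for all $i,j$. By (4), the samples $x_0$ and $x_t$ have disjoint supports for every $t\in S$.

**Lemma 4.**

1. *If $\langle w,x_t\rangle<0$ for all $t\in T$, then $u_e=-\langle w,x_{t(e^d)}\rangle$ satisfies $Bu>0$.*
2. *There is a filter $w^\circ$ whose response is zero on $P$ and at most $-1$ on $S$. Its squared norm is at most a known integer $V=O(NU^2)$.*

*Proof.* Sum the first identity of (5) over $M_v$. By Lemma 2, the ordinary lines cancel and

$$\sum_{a\in M_v}x_{t(a)}=\sum_eB_{ve}\,x_{t(e^d)} .$$

Taking the inner product with $w$ proves part 1.

For part 2, take $u$ from property 2 of Lemma 1. We construct a response of the form $r=\sum_\ell\lambda_\ell\phi_\ell$. By (5),

$$r(t(a))=\sigma(a)\sum_{\ell\ni a}\lambda_\ell .$$

Give weight $-\Delta u_e$ to the line through $e^d$ in direction 1, and weight zero to the other special lines. Whatever the ordinary weights are,

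$$\sum_{a\in M_v}r(t(a))=-\Delta(Bu)_v\le-|M_v| .$$

Changing an ordinary weight transfers value between the two ends of an edge of the graph in Lemma 2. Transfers along a spanning tree make all values on $M_v$ equal, with weights of size $O(U)$. Thus $r\le-1$ on $T$, and $r=0$ on $P\cup(-T)$. Each pixel lies in the support of at most $d$ functions $\phi_\ell$, so $\|r\|_\infty=O(U)$.

The function $r'(t)=r(t)+r(-t)$ has the required values on $P$ and $S$. It lies in the span of the functions $\chi\mathbf 1_{t+H_j}$.

Let $\Pi_j$ be the orthogonal projection onto the span of these functions for a fixed $j$. By (4), the map from filters to responses is $X=\sum_j|H_j|\Pi_j$. The $\Pi_j$ are convolutions, so they commute. The range of $X$ is therefore the sum of their ranges, and its nonzero eigenvalues are at least one. Hence $r'=Xw^\circ$ for some $w^\circ$ with $\|w^\circ\|\le\|r'\|$. ∎

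### E. Recovering the solution

It remains to show that an approximate SCF has negative response on $T$. Lemmas 4 and 1 then solve the linear program. All responses can be computed exactly in $O(N)$ word operations, by summing over the cosets in (4).

**Cases (c) and (d).** In both cases, zero is an average of positive samples. In (c), $x_0+x_{t^\star}=0$. In (d), put $h_I=\sum_{j\in I}h_j$ for $I\subseteq\{1,\dots,d\}$. Then $|h_I|\le\theta n$ and

$$\sum_Ix_{h_I}=0,$$

because the $j$th term of (4) changes sign when $j$ is added to $I$.

By Lemma 4, $F^*\le F(2w^\circ,1)\le4V$. Choose an integer $C>4N^\gamma V$ of size $N^{O(1)}$. An $N^\gamma$-approximation has $F(w,b)<C$, so every slack is less than one. Thus $\langle w,x_t\rangle+b$ is positive on $P$ and negative on $S$. Averaging over the positive samples above gives $b>0$. Hence $\langle w,x_t\rangle<0$ on $T$.

**Case (b).** Choose $C=4V$. Write $\beta=1+b$ and $w=w_0+w_1$, where $w_0$ is parallel to $x_0$ and $w_1\perp x_0$. By orthogonality,

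$$F=\Big[\|w_0\|^2+C\big(2-\beta-\langle w_0,x_0\rangle\big)_+^2\Big]+\Big[\|w_1\|^2+C\sum_{t\in S}\big(\beta+\langle w_1,x_t\rangle\big)_+^2\Big].$$

For fixed $\beta$, the minima of the two brackets are $V_0(2-\beta)_+^2$ and $V_1\beta_+^2$, by homogeneity. Here $V_0=(\|x\|^2+1/C)^{-1}$ and $V_1>0$. The filter $w^\circ$ is orthogonal to $x_0$, so $V_1\le V$. At the optimum,

$$\beta^*=\frac{2V_0}{V_0+V_1}\ge\beta_0:=\frac{2V_0}{V_0+V}\ge N^{-O(1)} .$$

Each optimal slack on $S$ satisfies $C\xi_t^2\le V(\beta^*)^2$, so $\xi_t\le\beta^*/2$. Hence $\langle w^*,x_t\rangle\le-\beta_0/2$ on $S$.

Since $F-\|w\|^2$ is convex, a $(1+\varepsilon)$-approximation satisfies

$$\|w-w^*\|^2\le F(w,b)-F^*\le4\varepsilon V_0\le4\varepsilon/\|x\|^2 .$$

Its responses differ from those of $w^*$ by at most $2\sqrt\varepsilon$. They are negative on $T$ once $\varepsilon<\beta_0^2/16$, and an inverse power of $N$ achieves this.

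If one of (b), (c) and (d) has exponent $a$, then LP has exponent at most $ad/(d-1)$ for every even $d\ge4$. It therefore has exponent at most $a$.

### F. The converse reduction

Consider an instance of (a). By (2), additive error $\eta=N^{-c}CN/\kappa\ge N^{-O(1)}$ suffices. We express the condition $F\le\tau$ approximately by linear inequalities.

**Responses.** Cyclic correlation with $x$ can be computed by zero padding, a radix-two FFT, pointwise multiplication, an inverse FFT and folding modulo $n$. Separating real and imaginary parts gives a factorization $X=X_L\cdots X_1$, where $L=O(\log N)$. Each factor has $O(N)$ rows and $O(1)$ nonzero entries per row. One factor has entries of magnitude at most $\|x\|_1$, and the others have entries $O(1)$. Every partial product thus has $\ell_\infty$ operator norm $N^{O(1)}$.

Introduce variables and constraints

$$z_0=w,\qquad z_i=X_iz_{i-1},\qquad \xi_t\ge0,\qquad \xi_t\ge1-y_t\big((z_L)_t+b\big).$$

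By (2), all these variables are bounded at an optimum by a power of two $\Lambda=N^{O(1)}$. Impose this bound on their magnitudes.

**Squares.** We use repeated folding, in the manner of Ben-Tal and Nemirovski [21]. Put $\lambda_i=2^{-i}\Lambda$. For each coordinate $a_0$ of $w$ or $\xi$, introduce $a_1,\dots,a_J$ with

$$|a_{i-1}|\le a_i+\lambda_i,\qquad |a_i|\le\lambda_i,$$

and define the affine expression

$$\mathrm{sq}(a_0)=\sum_{i=1}^J(2\lambda_ia_i+\lambda_i^2).$$

Squaring the first constraint and summing over $i$ gives $a_0^2\le\mathrm{sq}(a_0)+\lambda_J^2$. If the constraints are violated by at most $\zeta\le1$, the right side needs an extra term $O(J\Lambda\zeta)$. Conversely, the choice $a_i=|a_{i-1}|-\lambda_i$ is feasible and gives $\mathrm{sq}(a_0)\le a_0^2$.

Finally, impose

$$\sum_s\mathrm{sq}(w_s)+C\sum_t\mathrm{sq}(\xi_t)\le\tau .$$

The system is feasible whenever $\tau\ge F^*$. For suitable $J=O(\log N)$ and $\zeta=N^{-O(1)}$, every point that violates it by at most $\zeta$ has $F(w,b)\le\tau+\eta/2$.

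**Rounding and bisection.** Round the coefficients to $O(\log N)$ bits, so that each constraint changes by at most $\zeta/3$ on the box of radius $\Lambda+1$. Relax each constraint by $\zeta/3$ and clear denominators. For a large enough constant $c'$, this gives an instance of LP($c'$) of size $O(N\log N)$. Its promise holds when $\tau\ge F^*$, and its valid outputs violate the original system by at most $\zeta$.

Bisect on $\tau\in[0,CN]$, starting with the stored pair $(0,0)$. At each step, run the LP solver up to its time bound. If it returns a candidate, evaluate $F$ exactly by fast integer convolution. If $F\le\tau+\eta/2$, store the candidate and lower the upper endpoint to $\tau$. Otherwise $\tau<F^*$, and we raise the lower endpoint to $\tau$.

After $O(\log N)$ steps, the stored pair has value at most $F^*+\eta$. This completes the proof of Theorem 3. ∎

## References

[1] D. S. Bolme, J. R. Beveridge, B. A. Draper, and Y. M. Lui, "Visual object tracking using adaptive correlation filters," *CVPR*, 2010.

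[2] J. F. Henriques, R. Caseiro, P. Martins, and J. Batista, "High-speed tracking with kernelized correlation filters," *IEEE TPAMI*, 2015.

[3] W. Zuo, X. Wu, L. Lin, L. Zhang, and M.-H. Yang, "Learning support correlation filters for visual tracking," arXiv:1601.06032, 2016.

[4] M. Wang, Y. Liu, and Z. Huang, "Large margin object tracking with circulant feature maps," *CVPR*, 2017.

[5] A. Rodriguez, V. N. Boddeti, B. V. K. Vijaya Kumar, and A. Mahalanobis, "Maximum margin correlation filter: A new approach for localization and classification," *IEEE Trans. Image Process.*, 2013.

[6] J. Diakonikolas, M. Fazel, and L. Orecchia, "Fair packing and covering on a relative scale," *SIAM J. Optim.*, 2020.

[7] J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song, "A fast scale-invariant algorithm for non-negative least squares with non-negative data," arXiv:2203.03808, 2022.

[8] M. E. Daube-Witherspoon and G. Muehllehner, "An iterative image space reconstruction algorithm suitable for volume ECT," *IEEE Trans. Med. Imaging*, 1986.

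[9] D. D. Lee and H. S. Seung, "Algorithms for non-negative matrix factorization," *NIPS*, 2000.

[10] M. B. Cohen, B. Cousins, Y. T. Lee, and X. Yang, "A near-optimal algorithm for approximating the John ellipsoid," *COLT*, 2019.

[11] R. Zhao, "The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones," arXiv:2207.13198.

[12] R. Kyng and P. Zhang, "Hardness results for structured linear systems," *FOCS*, 2017.

[13] D. Průša and T. Werner, "Universality of the local marginal polytope," *IEEE TPAMI*, 2015.

[14] A. Itai, "Two-commodity flow," *J. ACM*, 1978.

[15] M. Ding, R. Kyng, and P. Zhang, "Two-commodity flow is equivalent to linear programming under nearly-linear time reductions," arXiv:2201.11587, 2022.

[16] A. Backurs, P. Indyk, and L. Schmidt, "On the fine-grained complexity of empirical risk minimization: Kernel methods and neural networks," *NIPS*, 2017.

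[17] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM J. Optim.*, 2006.

[18] M. B. Cohen, Y. T. Lee, and Z. Song, "Solving linear programs in the current matrix multiplication time," *J. ACM*, 2021.

[19] S. Jiang, R. Kyng, and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403, 2026.

[20] S. Bubeck, "Convex optimization: Algorithms and complexity," *Found. Trends Mach. Learn.*, 2015.

[21] A. Ben-Tal and A. Nemirovski, "On polyhedral approximations of the second-order cone," *Math. Oper. Res.*, 2001.
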